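# Limits of State-Jumping in Monte Carlo Tree Search on Nested Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. extended Monte Carlo Tree Search (MCTS) for symbolic regression with the UCB-extreme selection rule and with state-jumping, that is, mutation and crossover on a Top-$N$ queue at every node. For rewards with tail exponent $a$, their bandit analysis leaves a gap of order $T^{-1/a}$ after $T$ rounds, and their experiments suggest that state-jumping lowers the exponent. We determine by how much on a family of random landscapes. An expression consists of $L$ long nested blocks, its worst block sets its reward, and rollouts follow exactly the beta law they assume. The queue size is fixed and jumps act on whole blocks.

If the jump probability at depth $h$ is at most $\rho^h$, no way of choosing nodes, parents and operators achieves a gap below $T^{-1/a_*-o(1)}$, for an explicit $a_*$. Uniform node selection attains this bound, as does UCB-extreme with random exploration and $\gamma<1/a$. We prove that $a/2\le a_*<a$ and that the factor two is sharp. On these landscapes, state-jumping therefore gives at most a quadratic speed-up over rollouts. In contrast, a nested tournament with the same mutations attains the best exponent possible for any algorithm, which is $a/L$ when the blocks are equally hard.

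## 1 Introduction

Symbolic regression searches for a formula that optimizes an objective. **Monte Carlo Tree Search** builds formulas symbol by symbol, while **genetic programming** edits formulas it has already found. Huang et al. [1] merge the two. Each MCTS node stores the $N$ best expressions passing through it. A visit may trigger a mutation or crossover on that queue, with a probability that decays exponentially with depth.

Their theory concerns the selection rule. It assumes independent rewards with distribution function $P(t;a,b)=1-(1-t/b)^a$ and gives a performance gap of order $T^{-1/a}$. Most of their empirical gain, however, comes from the jumps. On the Nguyen benchmark, recovery falls from 93.25% to 53.08% without jumps, but only to 90.83% under uniform node selection. They attribute this to a smaller tail exponent, which they estimate from sampled rewards.

We ask how far this architecture can lower the exponent. The rollout law alone does not decide the question, because it says nothing about how a mutant resembles its parent. We therefore construct **nested landscapes**, which have the rollout law $P(\cdot\,;a,1)$ and on which the question can be answered exactly. For these landscapes, with a fixed queue size and blockwise jumps, our **contributions** are:

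- The exact exponent of state-jumping as a function of the depth decay. The lower bound holds for every selection rule, and uniform selection attains it.
- A sharp barrier: per-node queues can lower the exponent by a factor of two and no more, while jumps at the root alone cannot lower it at all.
- A comparison-based algorithm with the optimal exponent, which improves on the barrier by a factor of up to $L/2$.

### 1.1 Related Work

**Extreme Bandits and Tree Search.** Extreme-bandit guarantees [1, 2, 3] treat each arm as a fixed distribution, so they do not cover samples obtained by editing earlier samples. The lower bounds of [4, 5] show that particular selection rules can be misled for a very long time. Ours does not depend on the selection rule. To our knowledge, no convergence rate was known for the queue architecture of [1].

**Lower Bounds for Elitist Search.** The closest earlier work is that of Doerr and Lengler [6], who separate elitist from non-elitist black-box algorithms, including on an example that restarts do not repair. A related separation on random landscapes appears in [7], and [8] gives a tight trade-off between pool size and queries for parity learning. These results concern a single population. Here polynomially many overlapping populations share an adaptively allocated budget. Our union bound over retained descendants is in the spirit of Witt's family trees [9].

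**Hierarchical Models and Methods.** Our landscape has the form of Derrida's generalized random energy model [10], with a minimum in place of a sum. The tournament draws on successive halving [11, 12] and nested Monte Carlo search [13].

## 2 Background

### 2.1 Nested Landscapes

Fix integers $K,L\ge2$ and numbers $\alpha_1,\dots,\alpha_L>0$ with sum $a\ge1$. Write
$$S_j=\alpha_1+\dots+\alpha_j,\qquad A_j=\alpha_j+\dots+\alpha_L,\qquad A_{L+1}=0,\qquad \bar\alpha=\max_i\alpha_i .$$

A *block* is an infinite string over $K$ symbols. (With random exploration, $O(\ln^2T)$ symbols suffice; see Appendix D.) An *expression* is a tuple $x=(x_1,\dots,x_L)$ of blocks, thought of as layers listed from the outside in. Its *$i$-stem* is $x_{\le i}=(x_1,\dots,x_i)$, and its *skeleton* is $x_1$.

Every $i$-stem $\pi$ has an independent exponential *weight* $Z_\pi$ of rate $\alpha_i$, drawn when $\pi$ first occurs in an evaluation. The *score* of $x$ is
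$$W(x)=\min_{i\le L}Z_{x_{\le i}},$$
and its *type* is the minimizing index $i$. An evaluation reveals only the reward $1-e^{-W(x)}$. Thus the worst layer sets the error, and changing a layer changes the quality of all layers inside it.

An expression with a new skeleton has an exponential score of rate $a$, so its reward has the law $P(\cdot\,;a,1)$. Following [1], we measure performance by
$$J(T)=1-\mathbb E[\text{largest reward found in }T\text{ iterations}].$$
The expectation includes the landscape. An algorithm has *effective exponent* $\hat a$ if $J(T)=T^{-1/\hat a+o(1)}$. Rollouts alone have effective exponent $a$. All parameters other than $T$ are fixed.

### 2.2 Monte Carlo Tree Search with State-jumping Actions

A node $v$ is a finite string. Its *cell* is the set of expressions whose skeleton begins with $v$. The *Top-$N$ list* of a set consists of its $N$ best distinct expressions evaluated so far, with ties favoring the earlier one. As specified in [1, Section 3.2], the queue $\mathcal Q(v)$ is the Top-$N$ list of the cell of $v$.

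Each iteration descends from the root. If the current node has an unvisited child, the iteration moves to such a child and ends with a uniformly random completion, called a rollout. Otherwise it makes a jump with probability $p_h$, where $h$ is the current depth, and then selects a child. A jump at $v$ is one of the following.

- A *mutation at level $i$* takes a parent in $\mathcal Q(v)$, redraws blocks $i,\dots,L$ uniformly, and evaluates the result. For $i=1$ it keeps the initial symbols $v$.
- A *crossover* takes two parents in $\mathcal Q(v)$, exchanges their blocks in a set of positions, and evaluates both offspring.

We put $p_h=0$ for $h\ge D:=\lceil\ln^2T\rceil$. For an exponentially decaying schedule, this cutoff affects the run with probability $T^{-\omega(1)}$. There are at most $3DT$ evaluations, so counting evaluations instead of iterations gives the same exponents.

For $\rho\in(0,1]$, let $\mathcal A(\rho)$ be the class of these algorithms with $p_h\le\rho^h$. They may choose children, operators and parents by any rule depending on $T$, the $\alpha_i$ and all past observations.

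The *standard algorithm* is Algorithm 1 of [1] in this setting. It has $p_h=p\rho^h$ for $h<D$ and draws parents uniformly. A jump is a mutation at a uniform level with probability $p_m$, and a crossover otherwise. With probability $\epsilon$ the selected child is uniform. Otherwise it maximizes the UCB-extreme index
$$\hat Q_k+2c\,(\ln n/n_k)^\gamma .$$
Here $\hat Q_k$ is the best reward in the cell of child $k$, and $n$ and $n_k$ are the visit counts of the node and the child.

## 3 Methodology

We first determine the effective exponent of state-jumping, and then the best exponent of any algorithm.

### 3.1 The Exponent of State-jumping

Let
$$\theta=\frac{\ln K}{\ln(K/\rho)}\in(0,1],\qquad \ell_j(u)=\theta(1-A_ju)\quad(2\le j\le L).$$
Define a piecewise linear function $y$ on $[0,\infty)$ as follows. Start at $y(0)=1$ with $j=L$ and move with slope $-S_j$. If $j\ge2$ and the graph is about to pass below $\ell_j$, then:

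- if $S_{j-1}>\theta A_j$, replace $j$ by $j-1$ and continue by the same rule;
- otherwise, follow $\ell_j$ forever.

All slopes lie in $[-a,0)$. We define $a_*$ by $y(1/a_*)=0$.

Informally, $T^{y(u)}$ skeletons reach error $T^{-u}$. Keeping them in separate queues requires depth $y\log_KT$, where each node receives about $T^{1-y/\theta}$ jumps. Repairing layer $j\ge2$ takes about $T^{A_ju}$ mutations, so it is affordable exactly when $y\le\ell_j(u)$. Each layer $i$ that cannot be repaired removes skeletons at rate $\alpha_i$.

**Theorem 1 (State-jumping Upper Bounds).** *Let $\rho,p,p_m\in(0,1]$. Assume either that $\epsilon=1$, or that $\epsilon>0$, $c>0$ and $0<\gamma<1/a$. On a nested landscape, the standard algorithm satisfies*
$$J(T)\le T^{-1/a_*+o(1)}.$$

Appendix A.1 gives the proof. The case $\epsilon=1$ is the one in which [1] measures tail exponents, and $\gamma<1/a$ is the strict form of their condition on $\gamma$. The next theorem shows that better control of the search cannot improve the exponent.

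**Theorem 2 (State-jumping Lower Bounds).** *On a nested landscape, every algorithm in $\mathcal A(\rho)$ satisfies*
$$J(T)\ge T^{-1/a_*-o(1)},$$
*where the $o(1)$ term depends only on $T,K,N,\rho$ and the $\alpha_i$.*

Appendix A.2 gives the proof. Its main point is that a queue holds only polylogarithmically many expressions during the whole run. A skeleton can therefore retain few alternative outer layers, however many mutations it receives.

**Corollary 1 (Factor-two Barrier).** *Let $\psi_\theta(s)=s-(1-\theta)^{1+1/\theta}s^{-1/\theta}$, an increasing function of $s>0$. Then*
$$\frac{1+\theta}{1+\bar\alpha/a}\ \le\ \psi_\theta\!\left(\frac a{a_*}\right)\ \le\ 1+\theta,\qquad\text{and}\qquad \frac a2\le a_*<a. \tag{1}$$
*Moreover:*

1. *If $\rho=1$, then $a_*=\min_{1\le j<L}\max\{S_j,\,a-S_j\}$. This equals $a/2$ whenever some $S_j$ does.*
2. *If $L=2$, then $a_*=\max\{\alpha_2,\,a-\theta\alpha_2\}$.*
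3. *An algorithm that jumps only at the root has effective exponent $a$.*

The proof is in Appendix B.

### 3.2 Nested Tournament Strategy

The queues keep many skeletons alive, but at most $N$ expressions on each. To pass the barrier, we run a competition at every layer.

**Algorithm 1: $\mathrm{Best}(\pi,k)$.** The input is a stem $\pi$, possibly empty, and an integer $k\ge0$. The width $M$ is a global parameter.

1. If $k=0$ or $|\pi|=L$, complete $\pi$ uniformly at random, evaluate the result and return it.
2. Otherwise let $i=|\pi|+1$ and repeat $M$ times: set $x\leftarrow\mathrm{Best}(\pi,k-1)$, then call $\mathrm{Best}(x_{\le i},k)$.
3. Return the best expression evaluated during this call, taking the earliest in a tie.

The algorithm uses only rollouts, the mutations of Section 2.2 and comparisons of rewards. It does not know the $\alpha_i$.

**Theorem 3 (Optimal Exponent).** *On a nested landscape, every algorithm making at most $T$ evaluations has $J(T)\ge\frac12(2T)^{-1/\bar\alpha}$. Let $M=\lceil e^{\sqrt{\ln T}}\rceil$ and $R=\lfloor\ln T/\ln(2M)\rfloor-L$. For large $T$, the call $\mathrm{Best}(\varnothing,R)$ makes at most $T$ evaluations and achieves*
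$$J(T)\le T^{-1/\bar\alpha+o(1)}.$$

The proof is in Appendix C.

## 4 Example and Result

**Algorithm Analysis.** Take $L=6$ and $\alpha_i=1$ for all $i$, so that $a=6$. Let $\rho=1/K$, which gives $\theta=1/2$. The function $y$ changes slope at $u=\frac1{11},\frac9{88},\frac{27}{220},\frac{81}{440}$. It then follows $\ell_3(u)=(1-4u)/2$, so $a_*=4$.

**Comparison Study.** The table lists the exact exponents on this landscape. Exponent $\hat a$ means that an expected gap of $\Delta$ costs $\Delta^{-\hat a+o(1)}$ evaluations.

| Method | Effective exponent |
|---|---|
| Rollouts only | 6 |
| Jumps at the root only | 6 |
| Per-node queues with $\rho=1/K$, best selection rule | 4 |
| Per-node queues with $\rho=1$, best selection rule | 3 |
| Nested tournament, optimal among all algorithms | 1 |

The first three rows support the decision in [1] to place a queue at every node. The fourth shows that decaying the jump probability can cost a polynomial factor. With $L$ layers of rate one, the last two entries become $\lceil L/2\rceil$ and $1$, so their ratio is unbounded.

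## 5 Discussion and Limitation

On nested landscapes, state-jumping does lower the tail exponent, and the depth schedule determines how far. A constant schedule with uniform selection is optimal within the architecture. Going below $a/2$ requires a different architecture, and the tournament shows that new mutation operators are not needed.

These landscapes are abstract objectives and are not derived from a regression dataset. We do not claim the factor two for the benchmarks of [1], where the exponent is also measured differently. Our jumps respect block boundaries, whereas subtree crossover can move material between positions. The $o(1)$ terms hide logarithmic factors and powers of $N$, which matter at practical budgets. Finally, Theorem 2 covers all UCB-extreme parameters, but Theorem 1 leaves open whether $a_*$ is attained when $\epsilon=0$, or when $\epsilon<1$ and $\gamma\ge1/a$.

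## A State-jumping on Nested Landscapes

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $T^{-\omega(1)}$. We ignore the null events that two weights, or two independently drawn blocks, coincide.

On each linear piece of $y$, the following hold.

- **(P1)** There is an index $i$ such that $y'\le-S_i$, and either $i=L$ or $y\le\ell_{i+1}$.
- **(P2)** There is an index $j$ such that $y'\ge-S_j$, and either $j=1$ or $y\ge\ell_j$.

Indeed, a piece drawn with slope $-S_j$ lies between $\ell_j$ and $\ell_{j+1}$, where these are defined, and we take $i=j$. A piece following $\ell_j$ has $S_{j-1}\le\theta A_j<S_j$, and we take $i=j-1$.

For the analysis, the *history* includes all choices, scores and types so far. A stem is *exposed* once it has attained the minimum in an evaluation. Let $\lambda_\pi$ be the largest score observed with stem $\pi$, or $0$ if there is none. The first two lemmas hold for every algorithm, and also for $L=1$.

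**Lemma 1.** *Given the history, every exposed stem has $Z_\pi=\lambda_\pi$. For the other stems, the variables $Z_\pi-\lambda_\pi$ are independent exponentials of rates $\alpha_{|\pi|}$.*

*Proof.* An evaluation of $x$ with score $w$ and type $i$ reveals exactly that $Z_{x_{\le i}}=w$ and that the other weights of $x$ exceed $w$. These are separate conditions on separate weights. The claim follows by induction and memorylessness. ∎

The *record* of a cell is its best score so far, initially $0$. Its *leader* is the earliest expression attaining the record. Given $0\le z<z'$ and a set $I$ of types, call the cell *blocked* once it has had a leader with score in $(z,z']$ and type in $I$.

**Lemma 2.** *Let $\alpha_I=\sum_{i\in I}\alpha_i$ and $r=\max\{z,\text{record}\}$. Put $g=0$ if the cell is blocked, and $g=e^{-\alpha_I(z'-r)_+}$ otherwise. Then $g$ is a martingale.*

*Proof.* The value of $g$ changes only if the cell is unblocked, $\Delta:=z'-r>0$, and the next expression $x$ lies in the cell and has $W(x)>r$. Every stem of $x$ has $\lambda_\pi\le r$, so this requires all of them to be unexposed. By Lemma 1, conditionally on $W(x)>r$, the excesses of their weights over $r$ are independent exponentials. The conditional mean of the new value of $g$ is therefore
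$$e^{-a\Delta}+\int_0^\Delta(a-\alpha_I)e^{-a\xi}e^{-\alpha_I(\Delta-\xi)}\,d\xi=e^{-\alpha_I\Delta}.\qquad∎$$

**Lemma 3.** *Let $\Lambda=N\ln^3T$. For any algorithm in $\mathcal A(1)$, w.o.p. at most $\Lambda$ expressions ever enter the Top-$N$ list of each cell of depth at most $D$, and of each skeleton.*

*Proof.* W.o.p. all weights drawn are below $\bar z=\ln^2T$. Fix a cell, or the $s$-th skeleton created. Let $V$ count the entries to its list that have score below $\bar z$ and expose a new stem.

The admission threshold never decreases, so the first expression with any admitted score was itself admitted. Also, at most $N$ entries share a score. Hence w.o.p. there are at most $NV$ entries.

Let $\Phi\le N\bar z$ be the sum of the listed scores, each truncated at $\bar z$. Let $\zeta$ be the $N$-th best score, or $0$ if the list is not full. The pair $(V,\Phi)$ changes only when $\zeta<\bar z$ and a new expression $x$ in the set has $W(x)>\zeta$. Condition on this event and on the history.

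Write $\min\{W(x),\bar z\}=\min\{Y,\kappa\}$, where $Y$ is the smallest unexposed weight of $x$ and $\kappa$ is known. By Lemma 1, $Y$ has hazard rate at most $a$. If $H$ is its cumulative hazard from $\zeta$, then $H(Y)$ is a standard exponential. Therefore
$$\mathbb E\Big[2^{\mathbf 1\{Y<\kappa\}}e^{-H(\min\{Y,\kappa\})}\Big]=\int_0^{H(\kappa)}2e^{-2t}\,dt+e^{-2H(\kappa)}=1 .$$
The increment of $V$ is $\mathbf 1\{Y<\kappa\}$. The increment of $\Phi$ is $\min\{Y,\kappa\}-\zeta\ge H(\min\{Y,\kappa\})/a$. So $2^Ve^{-a\Phi}$ is a supermartingale, and
$$\mathbb P(V>\ln^3T)\le e^{aN\ln^2T}\,2^{-\ln^3T}.$$
A union bound over at most $K^{D+1}+3DT$ lists finishes the proof. ∎

### A.1 Upper Bounds

Throughout this subsection we assume the hypotheses of Theorem 1. We first show that visits are almost uniform.

**Lemma 4.** *Fix $\sigma>0$. W.o.p., every node of depth $h$ with $K^h\le T^{1-\sigma}$ has $(t+o(T))K^{-h}$ visits after iteration $t$, uniformly over these nodes and over $t\le T$.*

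*Proof.* Fix such a node, let $B=2TK^{-h}\ge T^\sigma$, and consider its first $B$ choices of a child. The following hold w.o.p.

1. In every interval of these choices, the number of exploratory picks of each child is within $\sqrt B\ln T$ of its mean. This is Hoeffding's inequality.
2. Every visited child $l$ always has $1-\hat Q_l\le(\ln^2T/n_l)^{1/a}$. Indeed, each visit supplies an independent rollout, so the failure probability for a given $n_l$ is at most $e^{-\ln^2T}$.

After $B^{2/3}$ choices, item 1 gives $n_l\ge\epsilon B^{2/3}/(2K)$ for all $l$. Suppose the index then selects $k$ while $n_k>n_l$. This requires $2c(\ln n)^\gamma(n_l^{-\gamma}-n_k^{-\gamma})\le1-\hat Q_l$, and hence
$$1-(n_l/n_k)^\gamma=O\big(n_l^{\gamma-1/a}\ln^{2/a}T\big).$$
Since $\gamma<1/a$, we get $n_k-n_l\le B^{1-\nu}$ for a constant $\nu\in(0,1/3)$. This bound is trivial during the first $B^{2/3}$ choices. If $\epsilon=1$, the index is never used.

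At an arbitrary time, go back to the last selection of $k$ by the index, or to the start, and apply item 1. This gives $n_k-n_l\le2B^{1-\nu}$ for all $k,l$. Every visit to a node, except possibly the first, chooses a child. Induction on the depth now bounds the error at depth $h$ by $O(hT^{-\sigma\nu})\,TK^{-h}$. In particular, the node makes at most $B$ choices. A union bound over the $O(T)$ nodes completes the proof. ∎

The next lemma passes good expressions from deep queues to shallower ones. Write $h(d)=\lfloor d\log_KT\rfloor$.

**Lemma 5.** *Fix $0\le u<u'$, $0<d'<d<1$, $0<t<t'\le1$ and $1\le i\le L$. Assume that $d-d'>S_i(u'-u)$, and that either $i=L$ or $d<\ell_{i+1}(u')$. Then the following holds w.o.p. If all cells of depth $h(d)$ have record above $u\ln T$ at iteration $tT$, then all cells of depth $h(d')$ have record above $u'\ln T$ at iteration $t'T$.*

*Proof.* Put $z=u\ln T$, $z'=u'\ln T$, $h=h(d)$, $h'=h(d')$ and $I=\{1,\dots,i\}$. Fix a cell of depth $h'$ and apply Lemma 2 to its subcells $v$ of depth $h$. An evaluation lies in at most one subcell, so $\prod_v(1-g_v)$ is a martingale. The probability that all subcells become blocked is thus at most
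$$\big(1-T^{-S_i(u'-u)}\big)^{K^{h-h'}}=T^{-\omega(1)}.$$

It remains to show that w.o.p. no subcell stays unblocked with record in $(z,z']$ from iteration $tT$ to $t'T$. For $i=L$ this state is impossible.

For $i<L$, the leader of such a subcell has type greater than $i$, so its first $i$ weights exceed the record. The leader belongs to $\mathcal Q(v)$. Mutating it at level $i+1$ gives a new leader if all new weights exceed $z'$. Each visit after the first $K+1$ therefore gives a new leader with conditional probability at least
$$q=\frac{p\,p_m}{NL}\,\rho^h\,T^{-A_{i+1}u'} .$$
By Lemma 4 there are at least $n=\lfloor(t'-t)TK^{-h}/2\rfloor$ such visits. Now $nq=\Omega(T^{1-d/\theta-A_{i+1}u'})$, and this exponent is positive because $d<\ell_{i+1}(u')$. By the Chernoff bound, staying in this state would w.o.p. produce more than $\Lambda$ leaders. Lemma 3 excludes that. ∎

*Proof of Theorem 1.* Fix $0<u<1/a_*$ and let $\sigma=y(u)/3>0$. Choose a grid $0=u_0<\dots<u_m=u$ with mesh below $\sigma/a$ that contains the breakpoints of $y$ in $[0,u]$. Set
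$$d_k=y(u_k)-\sigma(1+k/m)\in(0,1),\qquad t_k=\frac{k+1}{m+1}.$$
By Lemma 4, w.o.p. every cell of depth $h(d_0)$ has a positive record at iteration $t_0T$.

On $[u_k,u_{k+1}]$ take $i$ from (P1). Then $d_k-d_{k+1}>S_i(u_{k+1}-u_k)$. If $i<L$, we also have $d_k\le\ell_{i+1}(u_k)-\sigma<\ell_{i+1}(u_{k+1})$. Applying Lemma 5 at each step shows that w.o.p. some score exceeds $u\ln T$. Hence $J(T)\le T^{-u}+T^{-\omega(1)}$ for every $u<1/a_*$. ∎

### A.2 Lower Bounds

Fix an algorithm in $\mathcal A(\rho)$. Let $F(z)$ be the expected number of skeletons on which it observes a score above $z$.

**Lemma 6.** *There is a constant $C$ such that, for large $T$, all $0\le z<z'$ and all $1\le j\le L$,*
$$F(z')\le(\ln T)^C\Big[F(z)e^{-S_j(z'-z)}+Te^{-az}+\mathbf 1\{j\ge2\}\big(Te^{-A_jz}\big)^\theta\Big]+T^{-\omega(1)}. \tag{2}$$

*Proof.* We count rollouts as mutations at level $1$. Call an evaluation *lucky* if it is a mutation at a level $i\le j$ and all its new weights exceed $z$. Such a mutation is lucky with conditional probability $e^{-A_iz}\le e^{-A_jz}$.

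**Skeletons with a lucky evaluation.** Level $1$ contributes at most $3DTe^{-az}$ skeletons in expectation. For levels $2,\dots,j$, put $\mu=Te^{-A_jz}$ and split the jumps at a depth $h$.

- Jumps at depth at least $h$ number at most $DT\rho^h$ in expectation, so they contribute at most $D\rho^h\mu$.
- Jumps at smaller depth act on skeletons stored in the queues there. By Lemma 3, w.o.p. there are at most $\Lambda(K^h-1)$ such skeletons.

If $\mu\le1$, take $h=0$. Otherwise take $h=\lceil\ln\mu/\ln(K/\rho)\rceil$, so that $\rho^h\mu\le K^h\le K\mu^\theta$. In both cases the total is at most $K(D+\Lambda)\mu^\theta+T^{-\omega(1)}$.

**Available stems on the other skeletons.** Call an evaluation *retained* if all of the following hold:

- it is not lucky;
- it creates a new stem of length at most $j$;
- it is a crossover offspring, or it enters the Top-$N$ list of its skeleton.

A crossover offspring on a given skeleton is made at one of $D$ nodes, from two expressions that have entered that node's queue. By Lemma 3, w.o.p. each skeleton has at most $\Lambda_1=\Lambda+2^LD\Lambda^2$ retained evaluations.

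Suppose that a skeleton has no lucky evaluation but carries an evaluated expression $x$ with $W(x)>z'$. We claim that each stem $x_{\le i}$ with $i\le j$ was created by a retained evaluation.

If not, it was created by a mutation $\tilde x$ at a level $l\le i$ that failed to enter its skeleton's list. Every cell containing $\tilde x$ contains all expressions with that skeleton, so $\tilde x$ never enters a queue. Its new block $\tilde x_l$ then occurs in no other expression. Thus $x=\tilde x$, and this mutation was lucky. The contradiction proves the claim.

**The chance that these stems are good.** We generate the weights in a convenient order. Draw in advance independent exponentials $E_{s,i,k}$ of rate $\alpha_i$. When an evaluation creates stems, first draw only their truncated weights $\min\{Z,z\}$.

These truncated weights, together with the past, determine whether the evaluation is retained. For a crossover no weights are needed. A mutation at a level at most $j$ is either lucky or has a score determined by truncated weights.

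Next draw the excess of each new weight that exceeds $z$. If the stem is the $k$-th $i$-stem created by a retained evaluation on the $s$-th skeleton, with $i\le j$, use $E_{s,i,k}$. In all other cases draw a fresh excess. Each array entry is used at most once and is chosen without being inspected, so the run has the correct law.

Let $B_s$ be the event that the $s$-th skeleton exists and reaches a score above $z$. Until this happens, none of its scores depends on the array $(E_{s,i,k})_{i,k}$. Whether a score exceeds $z$ does not depend on the array either. Hence $B_s$ is independent of this array.

By the claim, outside the exceptional event of Lemma 3, reaching a score above $z'$ without a lucky evaluation requires both $B_s$ and
$$\max_{k\le\Lambda_1}E_{s,i,k}>z'-z\quad\text{for every }i\le j .$$
This has probability at most $\mathbb P(B_s)\Lambda_1^je^{-S_j(z'-z)}$. Summing over $s$ and using $\sum_s\mathbb P(B_s)=F(z)$ gives (2). ∎

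*Proof of Theorem 2.* Fix $u>1/a_*$, and choose $\eta>0$ with $y(u)+a\eta<0$. Take a grid $0=u_0<\dots<u_m=u$ with mesh at most $\eta$ that contains the breakpoints of $y$ in $[0,u]$. We show by induction that
$$F(u_k\ln T)\le T^{y(u_k)+a\eta+o(1)}.$$
For $k=0$ this follows from $F(0)\le3DT$.

On $[u_k,u_{k+1}]$ apply (2) with the index $j$ from (P2). The first term is at most $T^{y(u_{k+1})+a\eta+o(1)}$, because $y'\ge-S_j$. The other terms are at most $T^{y(u_k)+o(1)}$, because $y(u_k)\ge1-au_k$ and, for $j\ge2$, $y(u_k)\ge\ell_j(u_k)$. Since $y(u_k)\le y(u_{k+1})+a\eta$, the induction closes.

It follows that $F(u\ln T)\to0$. With probability tending to one, no score exceeds $u\ln T$, so $J(T)\ge T^{-u}/2$ for large $T$. This holds for every $u>1/a_*$, and all estimates are uniform over $\mathcal A(\rho)$. ∎

## B Analysis of the Exponent

*Proof of Corollary 1.* Put $w=1-y/\theta$, $u_0=(1-\theta)/a$ and $u_*=1/a_*$. The function $y$ equals $1-au$ at least until it reaches $\theta$. Thus $w(u_0)=0$ and $w(u_*)=1$.

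The inequality $y\ge\ell_j$ is equivalent to $w\le A_ju$. On $[0,u_*]$ we also have $w\le A_1u$, because $y\ge\max\{0,1-au\}\ge\theta(1-au)$. Since $S_i=a-A_{i+1}$ and $S_j\le a+\bar\alpha-A_j$, properties (P1) and (P2) give
$$a\le\theta w'+\frac wu\le a+\bar\alpha\qquad\text{almost everywhere on }(u_0,u_*).$$
Multiply by $u^{1/\theta}/\theta$, so that the middle term becomes $(u^{1/\theta}w)'$. Integrating and dividing by $u_*^{1/\theta}$ yields
$$\frac{\psi_\theta(au_*)}{1+\theta}\le1\le\Big(1+\frac{\bar\alpha}a\Big)\frac{\psi_\theta(au_*)}{1+\theta},$$
which is the first part of (1).

The line $1-au$ meets $\ell_L$ at positive height, and all later slopes exceed $-a$. Hence $a_*<a$. For $s\ge1$ we have $\psi_\theta(s)\ge s-(1-\theta)$, which gives $a/a_*\le2$.

For item 1, all switches occur at $u=0$. They stop at the index $j$ with $S_{j-1}\le a/2<S_j$, and the final slope is $-\min\{S_j,\,a-S_{j-1}\}$. This is the stated formula.

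For item 2, the graph meets $\ell_2$ at $u=(1-\theta)/(a-\theta\alpha_2)$, at height $\theta\alpha_1/(a-\theta\alpha_2)$. If $\alpha_1>\theta\alpha_2$, it continues with slope $-\alpha_1$ and vanishes at $1/(a-\theta\alpha_2)$. Otherwise it follows $\ell_2$ and vanishes at $1/\alpha_2$.

For item 3, the algorithm belongs to $\mathcal A(\rho)$ for every $\rho$. As $\theta\to0$, (1) forces $a_*\to a$, so Theorem 2 gives $J(T)\ge T^{-1/a-o(1)}$. Its $T$ rollouts give the matching upper bound. ∎

## C Analysis of the Nested Tournament

*Proof of Theorem 3.* For the lower bound, choose $i$ with $\alpha_i=\bar\alpha$. At most $T$ weights of $i$-stems are drawn. With probability at least $1/2$, none exceeds $\ln(2T)/\bar\alpha$, and then no score does. This gives $J(T)\ge\frac12(2T)^{-1/\bar\alpha}$.

For the upper bound, each recursive call lowers $k+L-|\pi|$ by one. So there are at most $(2M)^{R+L}\le T$ evaluations. Define $\delta$ by $e^{\bar\alpha\delta}=M/\ln^2T$, and put $q=e^{-(\ln T)^2/2}$. Take $T$ large enough that $\delta>0$ and $Lq\le1/2$.

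Condition on the weights of $\pi$ and of its shorter stems. Let $\kappa$ be their minimum, with $\kappa=\infty$ for the empty stem. All longer stems used by the call are new. We prove the following by induction on $k+L-|\pi|$:

> If $\kappa>k\delta$, then $\mathrm{Best}(\pi,k)$ returns a score above $k\delta$, except with probability at most $(L-|\pi|)q$.

The cases $k=0$ and $|\pi|=L$ are immediate. Otherwise put $i=|\pi|+1$, $z=(k-1)\delta$ and $z'=k\delta$. A subcall $\mathrm{Best}(\pi,k-1)$ runs on a fresh nested landscape with rates $\alpha_i,\dots,\alpha_L$, comparing scores capped at $\kappa>z'$. Apply Lemma 2 to its root cell, with $I$ consisting of the first layer of this landscape.

At the end of the subcall, $\mathbb Eg=e^{-\alpha_i\delta}$. On the event that the record is at most $z$, we also have $g=e^{-\alpha_i\delta}$. By induction, the record exceeds $z$ with probability at least $1/2$. Therefore
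$$\mathbb E\big[g\,\mathbf 1\{\text{record}>z\}\big]\ge\tfrac12e^{-\alpha_i\delta}\ge\frac{\ln^2T}{2M}.$$

When the record exceeds $z$, the returned expression $x$ satisfies $Z_{x_{\le i}}>z'$ with conditional probability at least $g$. This is clear if the cell is blocked or the record exceeds $z'$. In the remaining case $x$ is the leader, and $x_{\le i}$ is unexposed with $\lambda$ equal to the record. Lemma 1 then gives probability exactly $g$.

The $M$ subcalls $\mathrm{Best}(\pi,k-1)$ are independent. Except with probability $q$, one of them therefore returns an $x$ with $Z_{x_{\le i}}>z'$. The induction hypothesis applies to the call $\mathrm{Best}(x_{\le i},k)$ following the first such subcall. That call fails with probability at most $(L-|\pi|-1)q$, which proves the claim.

Finally, $R\delta=(1-o(1))\ln T/\bar\alpha$, so $J(T)\le e^{-R\delta}+Lq=T^{-1/\bar\alpha+o(1)}$. ∎

## D Finite Blocks

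Suppose each selection is uniform with probability at least $\epsilon>0$. An iteration then reaches a given previously visited node of depth $h$ with probability at most $(1-\epsilon/2)^h$. There are at most $T$ visited nodes at that depth. So the probability that any iteration goes beyond depth $D$ is at most $T^2(1-\epsilon/2)^D=T^{-\omega(1)}$.

Now give each block only $2D$ symbols. Outside that event, every newly drawn block contains at least $D$ uniform symbols. Two such blocks coincide during the run with probability at most $(3DTL)^2K^{-D}=T^{-\omega(1)}$. Until a coincidence occurs, the finite and infinite runs can be coupled to observe the same rewards.

Hence Theorem 1 holds with blocks of length $2D$, and so does Theorem 2 for algorithms with such exploration. The same coincidence bound gives Theorem 3 for these blocks.
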